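# Minimum-time Paths of Bounded Curvature: Finite Structure at Polygonal Boundaries and a Chattering Threshold at Circular Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle must move between two planar configurations in minimum time, with a speed and a minimum turning radius that depend on the region it occupies. Sanfelice, Yong and Frazzoli described the optimal paths that change region finitely often, do not slide on boundaries, and do not cross at vertices. For polygonal regions we remove all three restrictions. An optimal path exists whenever some path does, and every optimal path consists of an explicitly bounded number of arcs and segments. For two half-planes the bound is an absolute constant, independent of the speeds, radii and endpoints. Finiteness can fail at a curved boundary. Consider a disk of radius $R$ that is faster than its exterior, with turning radii $r_1<R$ inside and $r_2<R$ outside. If $\sqrt{R-r_1}+\sqrt{R+r_2}<\sqrt{2R}$, some optimal path ending tangent to the circle crosses it infinitely often. If the strict reverse inequality holds, every optimal path changes side finitely often.

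## 1. Introduction

### 1.1 Background

Dubins [4] proved that a shortest planar path of bounded curvature has type $\mathcal{CLC}$ or $\mathcal{CCC}$. Here $\mathcal C$ is an arc of minimum radius, $\mathcal L$ is a segment, and pieces may have zero length. Proofs based on the maximum principle appear in [3, 12]. Among polygonal obstacles, shortest paths consist of such paths joined at contact points [7]. With no curvature bound but a region-dependent speed, one obtains the weighted region problem of Mitchell and Papadimitriou [8], whose solutions obey Snell's law.

Sanfelice, Yong and Frazzoli [10], building on [9], combined bounded curvature with region-dependent speeds and radii. Using the hybrid maximum principle [11], they showed that optimal paths are finite concatenations of arcs and segments, and they derived a refraction law. Their notion of solution allows only finitely many changes of region. They also assume that the path spends zero time on boundaries and crosses them only at smooth points shared by two regions.

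These are hypotheses on the unknown optimal path. Finiteness is a common one in regional optimal control: Barles, Briani and Trélat [1] also assume it, and point out the lack of sufficient conditions for it. The concern is chattering, that is, infinitely many switches in finite time, as in Fuller's problem [6, 13].

### 1.2 Contributions

We prove four results, none of which assumes that the optimal path is transversal to the boundaries or meets them finitely often.

1. For polygonal regions, optimal paths exist whenever the endpoints can be joined. Each has a number of pieces at most linear in its length, with explicit constants (Theorem 1). This makes the finite-structure theorem of [10] unconditional and quantitative.
2. Away from vertices, an optimal path cannot start sliding on an edge by arriving from the strictly slower side, or stop by leaving into that side (Theorem 2).
3. For two half-planes, an optimal path has at most 51 contacts with the boundary and at most 168 pieces, whatever the data (Theorem 3). These constants are not claimed to be sharp. Six changes of side can be necessary (Section 4.1).
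4. For a faster disk whose radius exceeds both turning radii, an explicit threshold decides whether infinitely many changes of side can occur (Theorem 4). The case of equality in the threshold is left open.

The cited results needed in the proofs are the classical maximum principle and its version for a fixed finite sequence of phases. Section 2 sets up the problem, Section 3 contains the theorems, and Section 4 gives examples.

### 1.3 Notation

Region $\mathcal P_q$ has speed $v_q>0$ and minimum turning radius $r_q>0$. Put $n_q=1/v_q$, $k_q=1/r_q$ and $r_{\min}=\min_q r_q$. A prime on a function denotes its derivative with respect to arclength $s$. A *configuration* is a point together with a unit tangent. For real $t$, let $t_\pm=\max\{\pm t,0\}$.

## 2. Problem Statement and Solution Approach

Let $\mathcal P_1,\dots,\mathcal P_N\subset\mathbb R^2$ have disjoint interiors, each being the closure of its interior, and let $\mathcal P$ be their union. The regions are *polygonal* if their boundaries lie in finitely many lines. For $z\in\mathcal P$ define
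$$n(z)=\min\{n_q:z\in\mathcal P_q\},\qquad k(z)=\max\{k_q:z\in\mathcal P_q\}.$$

A *path* is a curve $z:[0,\ell]\to\mathcal P$ with $z'=(\cos\theta,\sin\theta)$, where $\theta$ is Lipschitz and the curvature $\kappa=\theta'$ satisfies $|\kappa|\le k(z)$ almost everywhere. Its travel time is
$$T=\int_0^\ell n(z(s))\,ds.$$

**Problem 1.** Describe the paths that minimize $T$ among all paths with the same initial and final configurations.

Such paths are called *optimal*. Their subpaths are also optimal. As in [8], a boundary is traveled at the larger adjacent speed. Remark 1 treats the convention of [10].

Near a line or circle $\Lambda$ we use the following coordinates. Let $y$ be the signed distance to $\Lambda$, let $x$ be the arclength coordinate of the projection on $\Lambda$, and let $\phi$ be the heading relative to the direction of increasing $x$. Angles and curvatures are positive toward increasing $y$. If $\chi$ is the signed curvature of $\Lambda$ and $J=1-\chi y$, then
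$$x'=\frac{\cos\phi}{J},\qquad y'=\sin\phi,\qquad \phi'=\kappa-\frac{\chi\cos\phi}{J}.\tag{1}$$
For a line, $\chi=0$.

A zero of $y$ is a *crossing* if $\sin\phi\ne0$ there, and is *tangential* otherwise. A *contact* is a connected component of $\{s:y(s)=0\}$. An *excursion* is a subpath between two zeros of $y$, with $y\neq0$ in between. A *change of side* is a sign change of $y$, with zeros disregarded.

The approach is to apply the maximum principle only on intervals with finitely many zeros, all of them crossings, and to bound the number of crossings such an interval can contain. Tangential contacts are handled by comparison paths.

## 3. Properties of Optimal Paths

### 3.1 Necessary conditions for optimality

The first three lemmas are versions of standard facts.

**Lemma 1 (compactness).** *A sequence of paths with a common initial configuration and bounded lengths has a subsequence that converges uniformly, together with its tangents, to a path. The time of the limit is at most the lower limit of the times along the subsequence.*

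*Proof.* The headings are equi-Lipschitz and $\mathcal P$ is closed, so the Arzelà–Ascoli theorem gives a limit curve in $\mathcal P$. Since $k$ is upper semicontinuous, Fatou's lemma gives $|\theta(s_2)-\theta(s_1)|\le\int_{s_1}^{s_2}k(z)\,ds$ for the limit. Hence $|\kappa|\le k(z)$ almost everywhere. Since $n$ is lower semicontinuous, Fatou's lemma also gives the claim about $T$. ∎

Dubins' theorem cannot be applied directly inside a region, because the unconstrained shortest path may leave it. The classical arguments [3, 4, 12] do give the following local version.

**Lemma 2 (interior subpaths).** *An optimal path lying in the interior of $\mathcal P_q$, except possibly at its ends, has type $\mathcal{CLC}$ or $\mathcal{CCC}$, with radius $r_q$.*

*Proof.* By exhaustion it suffices to treat a compact subpath in the interior. Scale so that $r_q=1$. The maximum principle gives constants $\lambda,\rho\ge0$, not both zero, an angle $\psi$, and a function $\gamma$ with
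$$\gamma'=\rho\sin(\theta-\psi),\qquad \rho\cos(\theta-\psi)+|\gamma|=\lambda,\qquad \gamma\kappa=|\gamma|.$$

If $\rho<\lambda$, the path is one arc. If $\rho=\lambda$, an arc between two zeros of $\gamma$ is a full circle and could be deleted, so the type is $\mathcal{CLC}$. If $\rho>\lambda$, the zeros of $\gamma$ are simple. The path then consists of alternating arcs, and all inner arcs have the same angle $\pi+\eta$, with $0\le\eta<\pi$.

Suppose that $\eta=0$ and there are three consecutive arcs. Move the middle circle a distance $\delta$ perpendicular to the line of centers, toward the side opposite the middle arc. Reconnect the circles by common tangents. The length changes by $2\delta-8\arctan(\delta/2)$, which is negative for small $\delta>0$.

Suppose that $\eta>0$ and there are four consecutive arcs, the first turning left. Their junction headings satisfy $\theta_1=\theta_3=\theta_2+\pi+\eta$. A nearby four-arc path has the same ends if $e^{i\theta_1}-e^{i\theta_2}+e^{i\theta_3}$ is unchanged. Its length is $2(\theta_1-\theta_2+\theta_3)$ plus a constant.

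Set $\theta_{1,3}=\vartheta\pm\varepsilon$ and $c=\cos\varepsilon$. By the implicit function theorem, the condition $2ce^{i\vartheta}-e^{i\theta_2}=\text{const}$ determines $\vartheta$ and $\theta_2$ as functions of $c$. At $c=1$,
$$\frac{d\vartheta}{dc}=\cot\eta,\qquad \frac{d\theta_2}{dc}=-\frac2{\sin\eta},\qquad \frac{d\ell}{dc}=4\cot\frac\eta2>0.$$
Thus a small $\varepsilon\ne0$ shortens the path. Both perturbations stay in the region, so there are at most three arcs. ∎

We use the following form of the hybrid maximum principle [5, 11]. Consider a fixed finite sequence of smooth autonomous control systems with integral costs. The end states are fixed, the switching and final times are free, the state is continuous, and $y=0$ is required at each switch. Then a strong local minimizer has a cost multiplier $\lambda\ge0$ and an adjoint, not both zero. In each phase the adjoint equation and the maximum condition hold, and the Hamiltonian vanishes. At each switch the jump of the adjoint is normal to $\{y=0\}$.

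**Lemma 3 (adjoint variables).** *Let an optimal path on $[s_0,s_1]$ lie in an open set where (1) is valid and where each side of $\Lambda$ belongs to one region. Suppose $y$ has finitely many zeros in $(s_0,s_1)$, all crossings. Then there are constants $\lambda\ge0$ and $\alpha$, a continuous function $\gamma$, and a function $\beta$ that can jump only at crossings, such that in region $q$*
$$\beta'=-\chi(\alpha-\chi\gamma)\frac{\cos\phi}{J^2},\qquad \gamma'=(\alpha-\chi\gamma)\frac{\sin\phi}{J}-\beta\cos\phi,\tag{2}$$
$$\gamma\kappa=k_q|\gamma|\ \text{ a.e.},\qquad (\alpha-\chi\gamma)\frac{\cos\phi}{J}+\beta\sin\phi+k_q|\gamma|=\lambda n_q.\tag{3}$$
*The vector $(\lambda,\alpha,\beta,\gamma)$ never vanishes.*

*Proof.* First shorten the interval so that $y\ne0$ at its ends. Consider the multiphase problem with the same sequence of regions, and a trajectory whose state and switching times are close to the given ones. Near each switch, its $\sin\phi$ has a fixed sign. Away from the switches, its $y$ stays away from zero. Hence each phase lies in the correct region, and the trajectory is a path. The given path is therefore a strong local minimizer, and the hybrid maximum principle gives (2) and (3).

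The vector $(\lambda,\alpha,\beta,\gamma)$ depends linearly on its value at any one point. Indeed, (2) is linear, and at a crossing (3) determines the new $\beta$. So the vector never vanishes.

Now normalize it at a fixed interior point, let the shortened intervals increase to $(s_0,s_1)$, and take a convergent subsequence. The limit extends to the ends because (2) has bounded coefficients. ∎

Reduction to a multiphase problem can fail for general regional systems [2]. It is valid here because $y'$ does not depend on the control.

The next lemma is the key to finiteness. On a given parameter interval, call a crossing *enclosed* if $\sin\phi$ vanishes both before and after it.

**Lemma 4 (paths advancing along a line).** *Let $\Lambda$ be a line and $D$ an open convex set. Suppose each of $D\cap\{y>0\}$ and $D\cap\{y<0\}$ lies in one region or is disjoint from $\mathcal P$. Consider an interval on which an optimal path lies in $D$ and $|\phi|<\pi/2$. On this interval there is at most one tangential contact, and there are at most two enclosed crossings.*

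*Consequently there are at most five contacts. If the interval is closed and $\phi=0$ at both ends, there are at most three.*

*Proof.* Two tangential zeros can be joined by a segment of $\Lambda\cap D$, traveled at the largest speed available in $D$. Every other connection in $D$ is strictly slower. So the tangential zeros form at most one interval.

We next exclude two patterns of consecutive zeros:

- (i) three enclosed crossings;
- (ii) two enclosed crossings followed by a tangential zero, or the reverse.

In either case apply Lemma 3 on the smallest interval that contains the pattern and has $\phi=0$ at both ends. Since $\chi=0$, $\beta$ is constant between zeros of $y$. Put
$$e_q=r_q(\lambda n_q-\alpha).$$
Then (3) becomes
$$|\gamma|=e_q\cos\phi+\lambda n_qr_q(1-\cos\phi)-r_q\beta\sin\phi.\tag{4}$$
On each side of $\Lambda$ there is a point with $\phi=0$, so $e_q\ge0$ on both sides.

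Moreover $(\lambda,\alpha)\ne(0,0)$. Otherwise (4) would give $\beta\sin\phi\le0$ along an excursion, where $\sin\phi$ takes both signs. This would force $\beta=\gamma=0$. It follows that $(\lambda,e_q)\neq(0,0)$, and
$$e_q\cos\phi+\lambda n_qr_q(1-\cos\phi)>0\qquad\text{for }0<|\phi|<\pi/2.\tag{5}$$

**Claim.** *Label the sides of an enclosed crossing $p$ and $p'$. If $\beta\sin\phi\le0$ at the crossing on side $p'$, then $\beta\sin\phi>0$ on side $p$, and $e_{p'}<e_p$.*

Both $e_q$ and $\beta\sin\phi$ are preserved by reflection in $\Lambda$, and by reversal of the path combined with $x\mapsto-x$. So assume the crossing occurs at $s_c$ and goes upward from $p$ to $p'$, with heading $\phi_c>0$. Let $s_-<s_c<s_+$ be the nearest zeros of $\phi$.

On side $p'$ we have $\beta\le0$. By (4) and (5), $\gamma\ne0$ on $[s_c,s_+)$, and
$$|\gamma(s_c)|\ge e_{p'}\cos\phi_c.\tag{6}$$
Since $\phi$ falls from $\phi_c$ to $0$ on this interval, $\gamma<0$ there.

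By continuity, $\gamma<0$ just before $s_c$ as well. Hence the maximum $\phi_*$ of $\phi$ on $[s_-,s_c]$ exceeds $\phi_c$ and is attained at an interior point. At that point $\gamma=0$, because $\phi$ is strictly monotone wherever $\gamma\neq0$. Evaluating (4) there gives, on side $p$,
$$r_p\beta=e_p\cot\phi_*+\lambda n_pr_p\tan\frac{\phi_*}2>\lambda n_pr_p\tan\frac{\phi_c}2.$$
The inequality is strict because $(\lambda,e_p)\ne(0,0)$. Thus $\beta>0$ on side $p$, and (4) gives $|\gamma(s_c)|<e_p\cos\phi_c$. Together with (6), this proves the claim.

In pattern (i), the two excursions lie on opposite sides. Each has an end where $\beta\sin\phi\le0$, because $\sin\phi$ has opposite signs at its two ends. The claim gives both $e_p<e_{p'}$ and $e_{p'}<e_p$, a contradiction.

In pattern (ii), we may assume that the second excursion lies in $y>0$, on side $p'$, and ends tangentially. On it, $\phi$ has a negative interior minimum, where $\gamma=0$. By (4) and (5), $\beta<0$. Apply the claim at the second crossing. It gives $e_{p'}<e_p$, and $\beta\sin\phi>0$ at the end of the first excursion. Hence $\beta\sin\phi<0$ at the start of that excursion, and the claim gives $e_p<e_{p'}$, again a contradiction.

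Finally, crossings are isolated zeros, and any crossing between two enclosed crossings is enclosed. By (i), an interval free of tangential zeros contains at most two enclosed crossings. If there is a tangential contact, (ii) leaves at most one on each side of it. At most two crossings are not enclosed, since $y$ is strictly monotone before the first zero of $\phi$ and after the last. ∎

For polygonal regions, fix $m\ge1$ distinct lines containing all the boundaries. Let $\omega\in(0,\pi/2]$ be the least angle between two nonparallel lines, with $\omega=\pi/2$ if there is no such pair. Let $d_{\min}$ be the least distance between two parallel lines, with $d_{\min}=\infty$ if there is no such pair.

**Theorem 1 (structure of optimal paths).** *Suppose the regions are polygonal.*

*a) Any two configurations joined by a path are joined by an optimal path.*

*b) Let an optimal path have length $\ell>0$, and put*
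$$M=\left\lceil\frac{2\ell}{\min\{\omega r_{\min},\,d_{\min}\}}\right\rceil.$$
*The path is a concatenation of at most $mM$ segments of the $m$ lines and at most $6mM$ further subpaths. Each of these subpaths lies, apart from its ends, in the interior of one region $\mathcal P_q$, and has type $\mathcal{CLC}$ or $\mathcal{CCC}$ with radius $r_q$.*

*c) In particular, the path has at most $19mM$ pieces. Its angular velocity is piecewise constant, with values in $\{0,\pm v_q/r_q\}$ in region $q$.*

*Proof.* Since $\ell\le T\max_qv_q$, part a) follows from Lemma 1.

For b), divide the path into $M$ parts of equal length. On each part the heading varies by at most $\omega/2\le\pi/4$, and the length is less than $d_{\min}$.

Call a line *special* for a part if the part meets it and is somewhere parallel to it. Two special lines would make an angle of at most $\omega/2$. They would therefore be parallel, and at distance less than $d_{\min}$. So at most one line is special. By Rolle's theorem, the part meets every other line at most once.

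Delete these meeting times and the two ends of the part. If no line is special, at most $m+1\le6m$ intervals remain, each in the interior of a region.

If $\Lambda$ is special, at most $m$ intervals remain. On each, the path lies in an open convex cell $D$ of the arrangement of the other lines, and $|\phi|\le\pi/4$ for a suitable orientation of $\Lambda$. Neither side of $\Lambda$ in $D$ meets the boundary of a region, so Lemma 4 applies. It divides the interval into at most six interior subpaths and at most one segment of $\Lambda$.

Lemma 2 completes b), and c) follows by counting. ∎

**Remark 1.** In [10], each boundary point is assigned to one adjacent region. A path optimal under such a convention is also optimal here, so parts b) and c) apply to it.

To see this, note that the curvature vanishes almost everywhere on the set of times spent on a line. Thus the admissible paths are the same, and our travel times are no larger. Now take a path optimal in our sense, and cut its segments on the $m$ lines at the intersections with other lines. Replace each resulting segment $[x_0,x_1]$ by the graph of $\pm\varepsilon(x-x_0)^2(x_1-x)^2$ on the faster side. The new time is independent of the convention and tends to the old time as $\varepsilon\to0$. So the two infima agree.

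### 3.2 Sliding law at the boundary

The refraction law of [10] is local, so it applies at the transversal edge crossings of the paths in Theorem 1. We now study tangential arrivals.

Let $\Lambda$ be a line or circle separating two regions, both with $k_q>|\chi|$. Let $\chi_q$ be the curvature of $\Lambda$, counted positive when $\Lambda$ bends toward region $q$. Define
$$a_q=k_q+\chi_q,\qquad b_q=k_q-\chi_q,\qquad \mu_q=\sqrt{1+a_q/b_q}-1.\tag{7}$$
Near tangency, $a_q$ and $b_q$ are the largest normal accelerations toward and away from $\Lambda$. For a constant $\alpha$, put
$$E_\alpha=T-\alpha\bigl(x(\ell)-x(0)\bigr)=\int_0^\ell\Bigl(n-\frac{\alpha\cos\phi}{J}\Bigr)ds,\qquad w_q=n_q-\alpha.$$

**Lemma 5 (overshooting).** *Suppose a path ends at $y=\phi=0$, and its last piece is a $\mathcal C$ or $\mathcal L$ lying in the interior of region $p$ except at its end. Let $p'$ be the opposite region, and assume $w_p\ge0$. For small $\varepsilon>0$, a short final portion can be modified so that the path ends at $y=\phi=0$ within $O(\varepsilon)$ of its former endpoint. The length changes by $O(\varepsilon)$, and the change in $E_\alpha$ is at most*
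$$\varepsilon\left(\frac{w_{p'}}{\mu_{p'}b_{p'}}-\frac{w_p}{b_p}\right)+O(\varepsilon^2).\tag{8}$$

*Proof.* Let region $p$ be the side $y>0$, and let $\kappa$ be the curvature of the last piece. Since this piece lies in $y>0$, the number $b=\kappa-\chi$ belongs to $(0,b_p]$. Consider
$$F=J\cos\phi+\kappa\Bigl(y-\frac{\chi y^2}2\Bigr)-1=by-\frac{\phi^2}2+O(y^2+\phi^4).$$
Along a curve of curvature $\tilde\kappa$, (1) gives $F'=J(\kappa-\tilde\kappa)\sin\phi$. In particular, $F=0$ on the last piece.

Fix a point of this piece close to its end, so that $\phi<0$ there. From that point use curvature $-k_p$ for a length $\delta$, and then resume curvature $\kappa$. The state changes by $O(\delta)$, and $F$ becomes $-c\delta+O(\delta^2)$ with $c>0$.

If continued until $\phi=0$, the new curve would have $y<0$. It therefore first reaches $y=0$ with a heading $-\varepsilon<0$, where
$$1-\cos\varepsilon=c\delta+O(\delta^2).$$
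Thus $\delta=O(\varepsilon^2)$. Since $\phi'=b$ at the old endpoint, the arrival occurs at $s=\ell-\varepsilon/b+O(\varepsilon^2)$. Stopping there changes $E_\alpha$ by $-w_p\varepsilon/b+O(\varepsilon^2)$.

Continue in region $p'$ with curvature $k_{p'}$ and then $-k_{p'}$. Put $\phi=\varepsilon\Phi$ and $y=\varepsilon^2Y$, and divide arclength by $\varepsilon$. As $\varepsilon\to0$, (1) tends smoothly to $\dot Y=\Phi$, with $\dot\Phi=a_{p'}$ on the first arc and $\dot\Phi=-b_{p'}$ on the second. The limiting orbits through $(Y,\Phi)=(0,-1)$ and $(0,0)$ are
$$Y=\frac{\Phi^2-1}{2a_{p'}},\qquad Y=-\frac{\Phi^2}{2b_{p'}}.$$
They meet transversally at $\Phi_*=1/(1+\mu_{p'})$. By the implicit function theorem, two such arcs reach $y=\phi=0$ exactly, with total length
$$\varepsilon\Bigl(\frac{1+\Phi_*}{a_{p'}}+\frac{\Phi_*}{b_{p'}}\Bigr)+O(\varepsilon^2)=\frac{\varepsilon}{\mu_{p'}b_{p'}}+O(\varepsilon^2).$$
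Along them, $y$ decreases and then increases to zero, so they lie in region $p'$. The integrand of $E_\alpha$ on them is $w_{p'}+O(\varepsilon^2)$. Since $b\le b_p$, (8) follows. ∎

**Theorem 2 (sliding law).** *Let $z_0$ be an interior point of a straight edge separating regions $p$ and $p'$, with $v_p<v_{p'}$. An optimal path cannot arrive at $z_0$ from the interior of $\mathcal P_p$ and then slide along the edge for a positive length. Nor can it slide to $z_0$ and then leave into the interior of $\mathcal P_p$.*

*Proof.* By reversal it suffices to treat arrival. By Lemma 2, the arriving piece is a $\mathcal C$ or $\mathcal L$. Apply Lemma 5 with $\alpha=n_{p'}$. Then $w_{p'}=0<w_p$, so $E_\alpha$ strictly decreases.

From the new arrival point, slide to a fixed later point of the old sliding segment. Sliding contributes zero to $E_\alpha$. The two paths now have the same end configurations, so the new one has smaller $T$. ∎

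Without a curvature bound, an optimal path may reach an edge from the slower side at the critical angle and then follow it [8]. Theorem 2 rules out this behavior for all positive turning radii.

### 3.3 Optimal families of paths for two half-planes

For a single straight boundary, the dependence on the data in Theorem 1 disappears.

**Theorem 3 (a bound independent of the data).** *Let the regions be two complementary half-planes. For all speeds, radii and end configurations, every optimal path has at most 51 contacts with the boundary and at most 168 pieces. Thus one finite family of path types contains all optimal paths of all such problems.*

*Proof.* Reflect so that the upper half-plane has the smaller value of $n_qr_q$. Rescale length and time so that $n_q=r_q=1$ there. Then $k_q\le n_q$ in both regions. Since $\phi'=0$ almost everywhere on the boundary, $|\phi'|\le n$ almost everywhere. Put $\nu=\min\{n_1,n_2\}$.

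Let $s_1$ be the first zero of $y$ with $\sin\phi\ge0$, and let $s_2$ be the last zero with $\sin\phi\le0$. Consecutive zeros cannot be crossings in the same direction. Hence there is at most one zero before $s_1$ and at most one after $s_2$. If either time does not exist, or if $s_1\ge s_2$, there are at most three zeros and Lemma 2 finishes the proof. So assume $s_1<s_2$, and put $X=x(s_2)-x(s_1)$.

*A comparison path.* From the configuration at $s_1$, turn to the upward vertical through an angle $t\le\pi/2$, and go straight to height $1$. This takes time $t+1-\sin t\le\pi/2$ and changes $x$ by at most $1$. Do the same backward from $s_2$. It remains to join an upward configuration at $(x_1,1)$ to a downward one at $(x_2,1)$. By symmetry assume $d=x_2-x_1\ge0$. Then $d\le|X|+2$.

- If $d\ge2$, turn left through $3\pi/2$, slide a distance $d-2$ along the boundary, turn left through $\pi/2$, and turn right through $\pi$. This takes time $3\pi+\nu(d-2)$.
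- If $d<2$, turn left, right and left through the angles $t$, $\pi+2t$ and $t$, where $t=\arccos((d+2)/4)\le\pi/3$. This takes time at most $7\pi/3$.

Both constructions stay in $y\ge0$. So the optimal path spends time at most $4\pi+\nu|X|$ on $[s_1,s_2]$. Therefore
$$\int_{s_1}^{s_2}(1-|\cos\phi|)\,|\phi'|\,ds\le\int_{s_1}^{s_2}\bigl(n-\nu|\cos\phi|\bigr)\,ds\le4\pi.\tag{9}$$

*Counting contacts.* Let $t_1$ and $t_2$ be the first and last zeros of $\sin\phi$ in $[s_1,s_2]$. They exist by Rolle's theorem. At most four zeros of $y$ lie outside $[t_1,t_2]$.

Call a component of $\{s\in[t_1,t_2]:\sin\phi\ne0\}$ *steep* if $\cos\phi$ vanishes somewhere on it. Each steep component contributes at least
$$2\int_0^{\pi/2}(1-\cos\phi)\,d\phi=\pi-2$$
to the left side of (9). Since $12(\pi-2)>4\pi$, there are at most eleven of them. Each contains at most one zero of $y$.

Removing the steep components from $[t_1,t_2]$ leaves at most twelve closed intervals. On each, $\cos\phi\ne0$, and $\sin\phi=0$ at both ends. Lemma 4, with the boundary suitably oriented, gives at most three contacts on each, of which at most one is a segment.

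Hence there are at most $4+11+36=51$ contacts, including at most twelve segments. By Lemma 2, there are at most $3\cdot52+12=168$ pieces. ∎

### 3.4 Chattering at a circular boundary

At a straight boundary, $a_q=b_q$ and $\mu_q=\sqrt2-1$. At a circle the two accelerations differ, and $\mu_1\mu_2$ can exceed $1$. The next lemma uses rescaling near a tangency, a standard device in the study of chattering [13].

Consider an excursion carrying a solution of (2) and (3). Define its *end values* as the values of $-\gamma$ at its ends if it lies in $y>0$, and of $\gamma$ if it lies in $y<0$. Two excursions sharing a crossing have opposite end values there. If $k_q>|\chi|$, the value at a tangential end is nonpositive. Otherwise, by (3), the curvature near that end would have magnitude $k_q$ and point toward $\Lambda$, placing the excursion on the wrong side.

**Lemma 6 (short excursions).** *Let $k_q>|\chi|$. Consider a sequence of excursions into region $q$, with lengths $\ell_i\to0$ and with $\phi\to0$ uniformly. Let them carry solutions of (2) and (3) with $(\lambda_i,\alpha_i)\to(\lambda,\alpha)$, and put $w=\lambda n_q-\alpha$.*

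*Then $w\ge0$, and $\gamma_i$ and $\ell_i\beta_i$ are uniformly bounded. If the two end values converge, with larger limit $G$ and smaller limit $g$, then*
$$w/A\le G\le Aw,\qquad g\ge-\mu_qG,\tag{10}$$
*where $A\ge1$ depends only on $a_q$ and $b_q$.*

*Proof.* Assume the excursions lie in $y>0$, and omit the subscript $q$. For $t\in[0,1]$ put
$$\Phi_i(t)=\phi_i(\ell_it)/\ell_i,\qquad \Gamma_i(t)=\gamma_i(\ell_it),\qquad B_i(t)=\ell_i\beta_i(\ell_it).$$
The $\Phi_i$ are equi-Lipschitz and each has a zero. So $\phi_i=O(\ell_i)$ and $y_i=O(\ell_i^2)$. By (2), both $\dot B_i$ and $\dot\Gamma_i+B_i$ are $O\bigl(\ell_i^2(|\alpha_i|+|B_i|+|\Gamma_i|)\bigr)$.

Suppose first that $(B_i(0),\Gamma_i(0))$ is bounded. A subsequence then converges uniformly to a limit $(\Phi,B,\Gamma)$, with $B$ constant and $\dot\Gamma=-B$. The function $Y(t)=\int_0^t\Phi$ is nonnegative, and $Y(1)=0$. By (1) and (3),
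$$\dot\Phi=b\ \text{ where }\Gamma>0,\qquad \dot\Phi=-a\ \text{ where }\Gamma<0,\qquad B\Phi+b\Gamma_++a\Gamma_-=w.$$
Integrating the last identity gives
$$w=\int_0^1(b\Gamma_++a\Gamma_-)\,dt.\tag{11}$$
Hence $w\ge0$, with equality exactly when $\Gamma\equiv0$ and $B=0$.

If $|B_i(0)|+|\Gamma_i(0)|$ were unbounded, we could divide all the multipliers by it along a subsequence. This would give a limit with $w=0$ and $(B,\Gamma(0))\ne0$, which is impossible. This proves boundedness.

For $w=0$, (10) is now immediate. Let $w>0$, so that $\Gamma$ is a nonzero affine function. It cannot be nonnegative, because $Y$ would then be strictly convex with zero end values. Thus $G>0$. Reversing $t$ if necessary, assume $G=-\Gamma(0)$, and put $t_0=\sup\{t\in[0,1]:\Gamma(t)<0\}$.

Since $Y\ge0$ and $Y(1)=0$,
$$0\ge\Phi(1)=\int_0^1t\,\dot\Phi\,dt=\tfrac12\bigl(b(1-t_0^2)-at_0^2\bigr).$$
Therefore $t_0\ge1/(1+\mu)$. If $t_0=1$, then $g\ge0$. Otherwise $-g/G=(1-t_0)/t_0\le\mu$. Finally, (11) gives
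$$\frac{aG}{2(1+\mu)}\le w\le\max\{a,b\mu\}\,G.$$
This proves (10). ∎

**Theorem 4 (chattering threshold).** *Let $\mathcal P_1$ be a closed disk of radius $R$, and let $\mathcal P_2$ be the closure of its exterior. Assume $v_1>v_2$ and $r_1,r_2<R$. Put*
$$S=\sqrt{R-r_1}+\sqrt{R+r_2}.$$

*a) If $S>\sqrt{2R}$, every optimal path changes side finitely often.*

*b) If $S<\sqrt{2R}$, some optimal path, ending tangent to the circle, has infinitely many crossings. There are also optimal paths of uniformly bounded length, with both ends off the circle, that have arbitrarily many changes of side.*

*Proof.* Scale so that $R=1$. Then $\chi_1=1$, $\chi_2=-1$, and
$$\frac1{1+\mu_1}+\frac1{1+\mu_2}=\sqrt{\frac{1-r_1}2}+\sqrt{\frac{1+r_2}2}=\frac S{\sqrt2}.$$
So case a) is $\mu_1\mu_2<1$, and case b) is $\mu_1\mu_2>1$.

*Part a).* Let $A$ serve for both regions in Lemma 6. Choose an integer $K$ with $(\mu_1\mu_2)^{-K}>A^2$.

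Suppose there are infinitely many crossings, and take a strictly monotone sequence $s_i$ of them. Its limit is a tangential zero. Orient the circle so that $\phi=0$ there.

From $s_i$, follow consecutive excursions in both directions. In each direction, stop at a tangential zero or after $2K+1$ excursions. This chain lies between $s_{i-2K-1}$ and $s_{i+2K+1}$, so its length tends to zero. Lemma 3 provides multipliers on it.

For large $i$ we have $(\lambda_i,\alpha_i)\ne0$. Otherwise, scaling up the nonzero pairs $(\beta_i,\gamma_i)$ would contradict the boundedness in Lemma 6. Normalize so that $\lambda_i+|\alpha_i|=1$. Pass to a subsequence along which the chains have the same pattern of regions and end types, and along which $(\lambda_i,\alpha_i)$ and all end values converge.

The limits $\lambda n_1-\alpha$ and $\lambda n_2-\alpha$ are nonnegative by Lemma 6. They are not both zero, because $n_1\ne n_2$. Start with an excursion adjacent to $s_i$ in a region where this limit is some $w>0$. One of its ends has limiting value $G\ge w/A>0$.

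That end is not tangential, so the chain continues through it into the other region $q$. The next excursion has limiting value $-G$ at the shared end. By (10), its other end has limiting value at least $G/\mu_q>0$, and the argument repeats. After $2K$ steps we are in the original region, with a limiting end value at least
$$(\mu_1\mu_2)^{-K}\,w/A>Aw.$$
This contradicts (10). Hence there are finitely many crossings.

All but finitely many excursions therefore have two tangential ends. A short exterior excursion of this kind is not optimal, because its projection on the circle is admissible, no longer, and traveled faster. So there are finitely many exterior excursions, which proves a).

*Part b).* The inequality $S<\sqrt2$ implies $r_1>1/2$. Hence
$$\mu_1b_1<\sqrt{2k_1(k_1-1)}<2<b_2.$$
As $\alpha$ ranges over $(-\infty,n_1)$, the ratio $w_2/w_1=(n_2-\alpha)/(n_1-\alpha)$ ranges over $(1,\infty)$. Since $\mu_1\mu_2>1$, we can choose $\alpha<n_1$ such that
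$$\frac{b_2}{\mu_1b_1}<\frac{w_2}{w_1}<\frac{\mu_2b_2}{b_1}.\tag{12}$$
With this choice, the coefficient of $\varepsilon$ in (8) is negative for arrival from either side.

Choose $\ell_0>0$ so small that every path of length at most $\ell_0$, starting with $|y|,|\phi|\le\ell_0$, has the following properties. It stays in the domain of (1), it has $|\phi|<\pi/2$, its $x$ coordinate varies by less than $\pi$, and the integrand of $E_\alpha$ lies in $[w_1/2,\,2w_2]$.

Let $\mathcal M_\eta=\{y=\eta,\ \phi=0\}$. Fix an initial configuration off the circle from which a tangent segment of length $\ell_1$ reaches $\mathcal M_0$. Take $\ell_1$ so small that
$$8\ell_1w_2/w_1<\ell_0n_1/n_2.\tag{13}$$
In particular, this configuration has $|y|,|\phi|\le\ell_0$.

From $\mathcal M_0$ one can reach $\mathcal M_\eta$ in length $o(1)$ as $\eta\downarrow0$. Indeed, follow a translate of $y=\eta f(x/\eta^{1/3})$, where $f$ is a smooth step from $0$ to $1$. The curvature of this curve tends to that of the circle, so it is admissible.

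For small $\eta\ge0$, let $\mathcal X_\eta$ minimize $E_\alpha$ among paths of length at most $\ell_0$ from the fixed configuration to $\mathcal M_\eta$. It exists by Lemma 1. A competitor of length at most $2\ell_1$ shows that $\mathcal X_\eta$ has length at most $8\ell_1w_2/w_1$. By (13), a faster path with the same end configurations would have length less than $\ell_0$, and hence smaller $E_\alpha$. So $\mathcal X_\eta$ is optimal for Problem 1.

Since the integrand of $E_\alpha$ is positive, $\mathcal X_0$ meets $\mathcal M_0$ only at its end. All earlier zeros of $y$ are therefore crossings. If they were finite in number, Lemma 2 would give a last piece of type $\mathcal C$ or $\mathcal L$ inside one region. Lemma 5 and (12) would then lower $E_\alpha$ while keeping the length below $\ell_0$. Thus every minimizer $\mathcal X_0$ has infinitely many crossings.

Finally, the connection from $\mathcal M_0$ to $\mathcal M_\eta$ gives
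$$\limsup_{\eta\downarrow0}E_\alpha(\mathcal X_\eta)\le E_\alpha(\mathcal X_0).$$
By Lemma 1, some sequence of the $\mathcal X_\eta$ with $\eta\downarrow0$ converges uniformly to a minimizer for $\mathcal M_0$. Any finite number of sign changes persists under uniform approximation. So the number of changes of side along this sequence tends to infinity. ∎

## 4. Examples

### 4.1 Two half-planes

Let $\mathcal P_1=\{y\ge0\}$ and $\mathcal P_2=\{y\le0\}$.

**Sliding can be necessary.** Let $v_1>v_2$ and $r_1=1\le r_2$. Start at $(-1,1)$ heading down, and finish at $(d+1,1)$ heading up, where $d>0$. Every path satisfies $|\phi'|\le1$, so
$$\ell-(d+2)=\int(1-\cos\phi)\,ds\ge\int(1-\cos\phi)\,|\phi'|\,ds\ge\pi-2.$$
Equality holds only for two left quarter circles joined by the boundary segment $[0,d]\times\{0\}$. This path is traveled at the larger speed throughout, so it is the unique optimal path. It is covered by Theorem 1 but excluded by the assumptions of [10].

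**Six changes of side can be necessary.** Take $n_1=r_1=1$, $n_2=2$ and $r_2=\rho$, with $\rho$ small. Put $\tau=1/20$. Start at $(0,-\rho^2)$ with heading $\pi-\tau$, and finish at $(1,-\rho^2)$ with heading $\pi+\tau$. Here
$$E_1=T-1=\int(n-\cos\phi)\,ds.$$

One competitor goes straight to the boundary and follows a unit left arc of angle $2\tau$ back to it. It then uses a maneuver of length $O(\rho)$ in $\mathcal P_2$ to reach $y=\phi=0$. It slides to the right and finishes symmetrically. This gives $E_1\le8\tau+O(\rho)<1/2$, so every optimal path has $E_1<1/2$.

An optimal path therefore has length less than $1/2$ in $y<0$. Its total displacement is $1$, so some component $I$ of $\{s:y\ge0\}$ has positive length and contains a point with $\cos\phi>0$. On $I$ we have $|\phi'|\le1$. Turning between $\cos\phi=0$ and $\cos\phi=-1/2$ would contribute at least $\pi/6>1/2$ to $E_1$. Hence $\cos\phi>-1/2$ on $I$.

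Every path first reaches the boundary within length $O(\rho^2)$, so it crosses with heading $\pi-\tau+O(\rho)$. Likewise, its last crossing has heading $\pi+\tau+O(\rho)$. Thus $I$ is neither the first nor the last component of $\{y\ge0\}$. By Theorem 1 there are finitely many components, and by Theorem 2 the path on $I$ is not contained in the boundary. So $y$ takes the signs $-,+,-,+,-,+,-$ in this order.

### 4.2 A disk

Let $R=1$, $r_1=0.9$ and $v_1>v_2$. For $r_2=0.3$ we have $S\approx1.456>\sqrt2$, so every optimal path changes side finitely often.

For $r_2=0.1$ we have $S\approx1.365<\sqrt2$, so some optimal path crosses infinitely often. Choosing $v_1=9v_2$ gives $v_1/r_1=v_2/r_2$. Thus chattering at a circle occurs even when both regions have the same angular velocity bound, the special case singled out in [10].

## 5. Conclusion

For polygonal regions, the finite structure of minimum-time paths follows from optimality alone, even with sliding, tangencies and passage through vertices. For two half-planes, one finite family of path types suffices for all data. For a faster disk whose radius exceeds both turning radii, the sign of $\sqrt{R-r_1}+\sqrt{R+r_2}-\sqrt{2R}$, when nonzero, decides whether infinitely many changes of side can occur.

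Two questions remain open. One is the largest possible number of changes of side for two half-planes, which lies between 6 and 51. The other is the case of equality in the threshold.
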